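\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\sT}{\mathsf T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{Exact Internal Controllability for a Planar Problem\\ with Imperfect Interface of Class $C^{1,2/3}$}
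\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave equation in a domain with an inclusion, the jump of the solution on the interface being proportional to the flux. Monsurr\`o, Nandakumaran and Perugia stated that, for a star-shaped Lipschitz inclusion, exact controllability requires no control on the outer side of the interface. We determine the H\"older regularity under which this is true in the plane. For constant coefficients, and more generally for smooth coefficients admitting a suitable convex function, we prove exact controllability for interfaces of class $C^{1,2/3}$. The control time is not explicit, but it does not depend on the interface coefficient. The proof uses a multiplier built from the stream function of the solution. An example shows that $2/3$ cannot be lowered, so that the Lipschitz statement fails. In any dimension, under a multiplier condition, we also obtain an explicit time independent of the interface coefficient when the uncontrolled part of the interface is $C^2$ and the coefficients are $C^1$ near it.
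\end{abstract}

\section{Introduction}

We study waves in a bounded domain $\Omega\subset\R^n$ made of an inclusion $\Omega_2$ and of the surrounding medium $\Omega_1$. The displacement vanishes on $\partial\Omega$. Across $\Gamma=\partial\Omega_2$ the flux is continuous and proportional, through a coefficient $h$, to the jump of the displacement. This models two materials held together by a thin elastic layer.

The system is exactly controllable if forces acting in given sets $\omega_i\subset\Omega_i$ can bring every initial state to rest in a fixed time. By duality, this amounts to bounding the energy of a free wave by what is seen of it in $\omega_1\cup\omega_2$. In \cite[Theorem 4.1]{MNP}, exact controllability is stated when $\Gamma$ is Lipschitz, $\Omega_2$ is star-shaped with respect to a point $x^0$, and the matrix $A$ of the coefficients has small derivatives. There $\omega_1$ is a neighbourhood of the part of $\partial\Omega$ where $(x-x^0)\cdot n_1>0$, and $\omega_2$ is a neighbourhood of $\Gamma$ \emph{inside} $\Omega_2$. The control time tends to infinity as $\inf h\to0$.

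At high frequency, however, each side of $\Gamma$ behaves as a Neumann boundary. The multiplier identity then contains the integral of $(|z_1'|^2-A\nabla_\sigma z_1\cdot\nabla_\sigma z_1)(x-x^0)\cdot n_1$ over the outer side of $\Gamma$, and this has no sign. In \cite[Lemma 3.7]{MNP} it is estimated with a function in $C^1(\R^n)$ which equals $1$ on $\Gamma$ and is supported in $\omega_2$. No such function exists, and the theorem in fact fails for some Lipschitz interfaces. The question is therefore how rough the interface may be.

Our main result, Theorem \ref{main}, answers this question in the plane. For constant coefficients, the control regions of \cite{MNP} give exact controllability for every star-shaped inclusion of class $C^{1,2/3}$, in a time which does not depend on $h$. The theorem also covers smooth coefficients, possibly discontinuous across $\Gamma$, under a convexity assumption, and it allows $h$ to vanish on a part of $\Gamma$. We add two complements. Proposition \ref{counter} shows that no exponent below $2/3$ suffices. Theorem \ref{smooth} gives an explicit time in every dimension, under a multiplier condition, when $\Gamma$ is $C^2$ and $A$ is $C^1$ along the uncontrolled part of the interface. We do not obtain an explicit time for $C^{1,2/3}$ interfaces, and for $n\ge3$ we leave open the range between $C^{1,2/3}$ and $C^2$.

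Two phenomena have to be excluded. A wave grazing a rough boundary may be scattered backwards, and a Neumann boundary, which can pull as well as push, might drag the wave around the inclusion. We handle both by multiplying the equation by $\Psi\,\partial_Yu$, where $Y$ is a coordinate transversal to $\Gamma$ and $\Psi$ is the stream function of the part of $u$ which moves in one direction along $\Gamma$. Since $\Psi=0$ on $\Gamma$, there is no boundary term. The resulting inequality bounds the trace at frequency $k$ by $k^{1/3}$. It also shows that a mean height of the wave is almost a convex function.

Section \ref{s2} contains the setting and the assumptions. Section \ref{s3} is devoted to the observability inequality, the key step being Lemma \ref{inter}. In Section \ref{s4} we deduce the controllability results by the Hilbert Uniqueness Method (HUM). The example is given in Section \ref{s5}.

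HUM and the first results on perfect transmission are due to Lions \cite{L}; see \cite{G,EIMO} for recent developments and \cite{FMP,MNP2} for imperfect interfaces. For smooth data, the Dirichlet and Neumann problems are observable under the geometric control condition \cite{BLR}. This has been extended to $C^2$ boundaries and $C^1$ coefficients for the Dirichlet condition \cite{BDL} and, at positive frequencies, for the condition $\partial_\nu u+\ii\partial_tu=0$ \cite{BS}. Star-shaped Dirichlet obstacles need no smoothness \cite{CM}. Our convexity assumption is that of Yao \cite{Y}. The trace bound $k^{1/3}$ is due to Tataru \cite{T} for smooth boundaries; see \cite{CT} for domains with corners. Our multiplier is inspired by the one-dimensional interaction Morawetz identities for the Schr\"odinger equation of Planchon and Vega \cite{PV} and of Colliander, Grillakis and Tzirakis \cite{CGT}. To our knowledge, they have not been used at a rough Neumann boundary.

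\section{Statement of the problem}\label{s2}

Let $\Omega\subset\R^n$, $n\ge2$, be bounded and open, let $\Omega_2\Subset\Omega$ have Lipschitz boundary $\Gamma$, and let $\Omega_1=\Omega\setminus\overline\Omega_2$. Each $\Omega_i$ is connected, with outward normal $n_i$. On $\Omega_i$ we have $A=A_i$, where $A_i$ is a symmetric Lipschitz matrix field on $\R^n$ and $A_i\ge\alpha I$, $\alpha>0$. We assume
\begin{equation}\label{h}
h\in L^\infty(\Gamma),\qquad h\ge0,\qquad h\not\equiv0 .
\end{equation}
With $\omega=\omega_1\cup\omega_2$, the controlled problem is
\begin{equation}\label{pb}
\begin{cases}
u_i''-\dv(A_i\nabla u_i)=\zeta_i\chi_{\omega_i}&\text{in }\Omega_i\times(0,T),\ i=1,2,\\
A_1\nabla u_1\cdot n_1=-A_2\nabla u_2\cdot n_2=-h(u_1-u_2)&\text{on }\Gamma\times(0,T),\\
u_1=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=U^0,\quad u'(0)=U^1 .
\end{cases}
\end{equation}
As in \cite{MNP}, $V$ is the closure in $H^1(\Omega_1)$ of the functions vanishing near $\partial\Omega$, and
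\[
H_\Gamma=V\times H^1(\Omega_2),\qquad W=L^2(0,T;H_\Gamma)\cap H^1(0,T;L^2(\Omega)).
\]
The embedding $H_\Gamma\subset L^2(\Omega)$ is compact, and the form
\[
a(u,v)=\sum_i\int_{\Omega_i}A_i\nabla u_i\cdot\nabla\bar v_i+\int_\Gamma h(u_1-u_2)(\bar v_1-\bar v_2)
\]
is coercive on $H_\Gamma$. Let $\cA$ be the associated operator, and let $\|\cdot\|$ denote $L^2$ norms. A \emph{free wave} is a solution of $z''+\cA z=0$ with data in $H_\Gamma\times L^2(\Omega)$. Its energy $E=\frac12(\|z'\|^2+a(z,z))$ is constant.

For data in $L^2(\Omega)\times(H_\Gamma)'$, problem \eqref{pb} is understood by transposition. A control is then an element $\zeta\chi_\omega$ of $W'$ which depends only on the values of the test function in $\omega\times(0,T)$. It drives the system to rest if
\begin{equation}\label{null}
\langle\zeta\chi_\omega,z\rangle=(U^0,z'(0))-\langle U^1,z(0)\rangle\quad\text{for every free wave }z.
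\end{equation}

For a vector field $q$ we put $B_q(\xi)=2A\xi\cdot\nabla_x(q\cdot\xi)-((q\cdot\nabla)A)\xi\cdot\xi$, extended to complex $\xi$ as a Hermitian form.

\begin{definition}\label{adm}
A nonempty set $\omega_i\subset\Omega_i$ is admissible if there are a $C^1$ vector field $m_i$, a number $\delta_i>0$ and a compact set $K_i\subset\partial\Omega_i$ such that:
\begin{itemize}
\item[(i)] $B_{m_i}(\xi)\ge2\delta_iA_i\xi\cdot\xi$ for all $\xi\in\R^n$, a.e.\ in $\Omega_i$;
\item[(ii)] $\Omega_i$ is a Lipschitz domain near each point of $\partial\Omega_i\setminus K_i$, and $m_i\cdot n_i\le0$ a.e.\ on this set;
\item[(iii)] $\omega_i=\Omega_i\cap\mathcal O_i$ for an open set $\mathcal O_i\supset K_i$.
\end{itemize}
\end{definition}

We write $R_i=\sup_{\Omega_i}(A_i^{-1}m_i\cdot m_i)^{1/2}$. On the uncontrolled part $\Gamma_i=\Gamma\setminus K_i$ of the interface we require one of the following conditions.
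\begin{itemize}
\item[(P)] $n=2$, $\Gamma_i$ is locally of class $C^{1,2/3}$, $A_i$ is $C^\infty$, and $m_i=A_i\nabla\varphi_i$ with $\varphi_i\in C^\infty$.
\item[(S)] $\Gamma_i$ is of class $C^2$ and $A_i$ is $C^1$ near $\Gamma_i$. This holds trivially if $\Gamma_i=\emptyset$.
\end{itemize}
Under (P), condition (i) says that $\varphi_i$ has positive definite Hessian in the metric $A_i^{-1}$.

\begin{remark}\label{ex}\rm
Let $\partial\Omega$ be Lipschitz and let $\Omega_2$ be star-shaped with respect to $x^0$. The geometry of \cite{MNP} corresponds to $K_2=\Gamma$, with $K_1$ the closure of $\{x\in\partial\Omega:(x-x^0)\cdot n_1>0\}$. If $A_i$ is constant, one takes $\varphi_i=\frac12A_i^{-1}(x-x^0)\cdot(x-x^0)$, so that $m_i=x-x^0$ and $\delta_i=1$. If $A_i=a_i(x)I$ is smooth and $|x-x^0||\nabla a_i|<2a_i$ on $\overline\Omega_i$, one takes $\varphi_i=\frac12|x-x^0|^2$.
\end{remark}

\section{The observability inequality}\label{s3}

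We first work in one component $\Omega_i$, with $\omega_i$ admissible, and drop the index from $A,m,\delta,K,\varphi$. The parameter $\e$ runs through a sequence tending to $0$, we pass freely to subsequences, and $D=-\ii\e\nabla$.

A \emph{Neumann sequence} consists of functions $u$, in $V$ if $i=1$ and in $H^1(\Omega_2)$ if $i=2$, such that
\begin{equation}\label{neu}
\int_{\Omega_i}(ADu\cdot\overline{Dv}-u\bar v)=\e\int_{\Omega_i}g\bar v,\qquad\|u\|+\|g\|\le C,
\end{equation}
for all $v$ in the same space. It is \emph{unobserved} if $u\to0$ in $L^2(\omega_i)$. Put $\cL_u=ADu\cdot\overline{Du}-|u|^2$. For real Lipschitz $b$, the choice $v=bu$ gives
\begin{equation}\label{lag}
\int b\,\cL_u=\e\re\int bg\bar u-\e^2\re\int\bar u\,A\nabla u\cdot\nabla b .
\end{equation}
Hence $\|Du\|\le C$, $\int b\,\cL_u\to0$ for every $b\in C(\overline\Omega_i)$, and $Du\to0$ locally wherever $u\to0$.

We use semiclassical measures as in \cite[Chapter 5]{Z}. They are carried by the characteristic set, and they are invariant under the Hamiltonian flow in any open set where the coefficients are smooth and $g\to0$. We also use a lifting. On a Lipschitz boundary, $\e\|v\|^2_{L^2(\Gamma)}\le C(\|v\|^2+\|Dv\|^2)$. Therefore the variational solution of $(D\cdot AD+1)\tilde w=0$ with conormal derivative $f$ on $\Gamma$ satisfies
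\begin{equation}\label{lift}
\|\tilde w\|+\|D\tilde w\|\le C\e^{3/2}\|f\|_{L^2(\Gamma)} .
\end{equation}

\begin{lemma}\label{rel}
Let $q$ be a compactly supported $C^1$ field which vanishes near $K$ and satisfies $q\cdot n_i\le0$ a.e.\ on $\partial\Omega_i\setminus K$. Assume that $q$ vanishes near $\Gamma$, or that (S) holds and $q$ is tangent to $\Gamma$. Then \eqref{neu} implies
\[
\int B_q(Du)-\int\cL_u\dv q\le2\e\re\int g\,q\cdot\nabla\bar u .
\]
\end{lemma}

\begin{proof}
The flow $\Xi_t$ of $q$ preserves $\Gamma$. Since $q\cdot\nabla\chi_{\Omega_i}\ge0$ as a distribution, it maps $\Omega_i$ into itself for $t\ge0$, up to a null set. Extend $u$ by zero outside $\Omega$. Then $u_t=u\circ\Xi_{-t}$ is a test function in \eqref{neu}, and by convexity
\[
\int ADu_t\cdot\overline{Du_t}-\int ADu\cdot\overline{Du}\ge2\re\int(u+\e g)\overline{(u_t-u)} .
\]
Change variables in the first integral, divide by $t$ and let $t\downarrow0$. The left side tends to $\int(\dv q\,ADu\cdot\overline{Du}-B_q(Du))$, and the right side to $\int|u|^2\dv q-2\e\re\int g\,q\cdot\nabla\bar u$.
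\end{proof}

The next lemma deals with case (S). Its second step is a version of the fact that no mass sits on diffractive points, known for smoother data from \cite{BG,BL}.

\begin{lemma}\label{C2}
Assume (S). Every Neumann sequence satisfies $\|u\|_{L^2(\Gamma')}\le C\e^{-1/3}$ for compact $\Gamma'\subset\Gamma_i$. If it is unobserved, then
\begin{equation}\label{mor}
\delta\|u\|^2\le\e\re\int g\,m\cdot\nabla\bar u+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $d$ be the signed distance to $\Gamma$, positive in $\Omega_i$, and let $N=A\nabla d$. Let $\phi\ge0$ be a $C^1$ function with compact support in a neighbourhood of $\Gamma_i$ where $d\in C^2$ and $A\in C^1$. Take $\beta\in C_c^\infty(\R)$ equal to $1$ on $[-\frac12,\frac12]$ and such that $\chi(t)=\int_0^t\beta^2$ equals $1$ for large $t$. Below, $\chi,\beta,\beta'$ are evaluated at $d/\ell$, where $\ell=L\e^{2/3}$ and $L\geq1$ is fixed.

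For $q=\chi\phi N$ we have $B_q(\xi)=\chi B_{\phi N}(\xi)+2\ell^{-1}\beta^2\phi|N\cdot\xi|^2$. By \eqref{lag}, after approximating $\dv(\phi N)$ uniformly by smooth functions,
\[
\Big|\int\cL_u\dv q\Big|\le\frac{C\e}{\ell^2}\int|\beta\beta'|\phi|u||N\cdot Du|+o(1).
\]
Lemma \ref{rel} and Young's inequality give
\begin{equation}\label{layer}
\int\chi B_{\phi N}(Du)+\frac1\ell\int\beta^2\phi|N\cdot Du|^2\le\frac C{L^3}\int\beta'^2\phi|u|^2+2\e\re\int g\chi\phi N\cdot\nabla\bar u+o(1).
\end{equation}
In particular $\int_{d<\ell/2}\phi|N\cdot Du|^2\le C\ell$. Integrating along $N$, we bound the local integrals of $|u|^2$ over $\{d=t\}$, $0\le t\le\ell/2$, by $C(\ell^{-1}+\ell^2\e^{-2})\le C\e^{-2/3}$. This proves the trace estimate. It also shows that $u\to0$ in $L^2$, locally, on every layer of width $O(\e)$.

\emph{Step 2.} Choose local $C^2$ coordinates $(x',y)$ with $y=d$ and $N\cdot\nabla x'=0$ on $\Gamma$. They are obtained from any $C^2$ coordinates $(\tilde x,d)$ by subtracting from $\tilde x$ the product of $d$ with the mollification, at scale $d$, of the boundary value of $N\cdot\nabla\tilde x/N\cdot\nabla d$. After localization, the even extension of $u$ solves $(a_{jk}D_jD_k-1)u=O_{L^2}(\e)$. The coefficients are Lipschitz and $C^1$ on each side of $y=0$, and $a_{jn}=O(|y|)$ for $j<n$. Let $\mu$ be the measure of this sequence and write $\xi=(\xi',\eta)$. With $B_N$ evaluated at $y=0^+$, we claim that
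\begin{equation}\label{diff}
\mu(\{y=\eta=0,\ B_N>0\})=0 .
\end{equation}

Fix a point $(x_0,\xi_0)$ of this set, and let $v=\chi_0(x')\psi(y/\theta^2)b(D')\psi(D_y/\theta)u$. Here $\chi_0$ and $b$ are cut-offs equal to $1$ near $x_0'$ and $\xi'_0$, and $\psi\in C_c^\infty(-1,1)$ is even and equals $1$ on $[-\frac12,\frac12]$. For $\tilde b\in C_c^\infty$, Taylor's formula in the convolution kernel gives
\[
\e^{-1}[\tilde b(D),a_{jk}]f=-\ii\nabla a_{jk}\cdot(\nabla\tilde b)(D)f+o_{L^2}(1),
\]
provided that $f$ is bounded in $L^2$ and tends to $0$ on layers $|y|=O(\e)$. By Step 1 and elliptic regularity, this applies to $f=D_jD_ku$. Hence $v$, which is even, is a Neumann sequence, and its source $g_v$ satisfies
\[
\limsup\|g_v\|\le C+C\theta^{-1}\mu\big(\{\theta/2\le|\eta|\le\theta\}\cup\{\theta^2/2\le|y|\le\theta^2\}\big)^{1/2}.
\]
Also $\limsup\|N\cdot Dv\|\le C\theta$. The product of these two bounds tends to $0$ with $\theta$.

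Apply \eqref{layer} to $v$, with $\phi=1$ near $x_0$. Put $c_0=B_N(x_0,\xi_0)$, and fix $L$ such that $CL^{-3}\beta'^2\le c_0\chi/2$ on $[0,\infty)$. Poincar\'e's inequality in the variable $y/\ell$ gives
\[
\frac{c_0}2\int\chi|v|^2+\frac1\ell\int\beta^2|N\cdot Dv|^2\ge c_L\|v\|^2-o(1),\qquad c_L>0.
\]
If $\theta$ and the supports of $\chi_0,b$ are small, then $\int\chi B_N(Dv)\ge c_0\int\chi|v|^2-\frac12c_L\|v\|^2-o(1)$. Thus $\limsup\|v\|\to0$ as $\theta\to0$, which proves \eqref{diff}.

\emph{Step 3.} Let $0\le\phi_0\le1$ be smooth, vanish near $K$, and equal $1$ outside a compact subset of $\mathcal O_i$. By (ii), we can choose $\phi\ge0$ so that $\phi_0m-\phi N$ is tangent to $\Gamma$. Add the inequality of Lemma \ref{rel} for this field to \eqref{layer}. By Step 1, $N\cdot Du\to0$ on the support of $(1-\chi)\phi$, and we obtain
\[
2\delta\|u\|^2\le\int(1-\chi)\phi B_N(Du)+2\e\re\int g\,m\cdot\nabla\bar u+CL^{-3}+o(1).
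\]
The function $(1-\chi)^{1/2}$ has Lipschitz constant $O(1/\ell)=o(1/\e)$. So, in each chart, the measure of the even extension of $(1-\chi)^{1/2}u$ is at most $\mu$ and is carried by $\{y=\eta=0\}$. By \eqref{diff}, the first term on the right has nonpositive upper limit. We conclude by letting $L\to\infty$.
\end{proof}

We turn to case (P), and begin by reducing the problem to the whole plane. We may suppose that $u$ is real. Near a point of $\Gamma_i$, take smooth isothermal coordinates $(X,Y)$ in which the metric $A^{-1}$ is $p_0(dX^2+dY^2)$. After a quadratic holomorphic change of variables, the point is the origin, $p_0(0)=1$, $\nabla p_0(0)=0$, and
\[
\Omega_i=\{Y>\gamma(X)\},\qquad\gamma(0)=0,\qquad|\gamma'(X)|\le C|X|^{2/3}
\]
near the origin. The operator becomes $(\varrho p_0)^{-1}\dv(\varrho\nabla\,\cdot\,)$ with a smooth $\varrho>0$.

By the Kellogg--Warschawski theorem \cite[Theorems 3.5, 3.6]{P}, a conformal map of a disc onto a $C^{1,2/3}$ Jordan domain has a nonvanishing derivative of class $C^{2/3}$ up to the boundary. We can thus write $X+\ii Y=\Phi(s+\ii y)$, $y>0$, with such a map $\Phi$ satisfying $\Phi(0)=0$ and $\Phi'(0)=1$. From now on $x=(s,y)$, $\xi=(\sigma,\eta)$, and
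\[
p=(p_0\circ\Phi)|\Phi'|^2,\qquad Z=\ii/\Phi'\in\mathbb C=\R^2 .
\]
The field $Z$ represents $\partial_Y$. Hence $\nabla Y=|\Phi'|^2Z$ and $\dv(pZ)=O(|x|)$. We extend $p$ evenly in $y$, while $Z$ is used only for $y>0$.

Given a small $\theta>0$, take a square $U$ centred at $0$ such that $|p-1|\le\theta^2/40$ and $|Z-e_2|\le\theta$ in $2U$. Cut off $p-1$ and $Z-e_2$ between $U$ and $2U$. Let $v$ be the even extension of $u\circ\Phi$, multiplied by an even cut-off $\chi_0(s)\chi_0(y)$ supported in $\frac12U$ and equal to $1$ near $0$. Then
\begin{equation}\label{flat}
(|D|^2-p)v=\e g_0\ \text{ in }\R^2,\qquad\|v\|+\|g_0\|\le C .
\end{equation}
Constants $C$ may depend on $\theta$, whereas $C_0$ denotes absolute constants.

Put $\varpi(y)=\min(|y|^{-1/3},|y|^{-1})$, and note that $\varpi\in L^2(\R)$. Cauchy's estimates give $|\nabla p|+|\nabla Z|+|y||\nabla^2p|\le C\varpi$. Distinguishing $|z|<|y|/2$ from $|z|\ge|y|/2$, we get
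\begin{equation}\label{tay}
\begin{gathered}
|p(x+z)-p(x)|\le C|z|\varpi(y),\\
|p(x+z)-p(x)-z\cdot\nabla p(x)|\le C|z|\varpi(y)\min(1,|z|/|y|),\\
\int_0^1y^{1/4}\sup_s|\nabla p(x+z)-\nabla p(x)|\,dy\le C|z|^{11/12}.
\end{gathered}
\end{equation}
We denote by $k_\e=\e^{-2}k(\cdot/\e)$ various nonnegative kernels with $k$ rapidly decreasing.

\begin{lemma}\label{hyp}
Let $b(\xi)$ be smooth and constant outside a compact set, and let $v_b=b(D)v$.
\begin{itemize}
\item[(a)] If $b$ has compact support in $\{\sigma^2\le1-\theta^2/10\}$, then
\[
E_b(y)=\int(|D_yv_b|^2+p|v_b|^2-|D_sv_b|^2)\,ds\asymp\int(|D_yv_b|^2+|v_b|^2)\,ds
\]
is bounded uniformly in $y$ and $\e$, and $|E_b(y)-E_b(0)|\le C|y|^{1/6}$.
\item[(b)] If $b$ vanishes on the discs $B(\pm e_1,\theta)$, then $v_b$ is bounded in $L^\infty_yL^2_s$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $(|D|^2-p)v_b=\e G_b$, where $|G_b|\le|b(D)g_0|+C\varpi\,k_\e*|v|$ by \eqref{tay}. So $G_b$ is bounded in $L^1_yL^2_s$, and its norm on $\{|y|<t\}$ is $O(t^{1/6})$. In case (a),
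\[
E_b'=\int\partial_yp\,|v_b|^2ds-2\e\re\int G_b\,\partial_y\bar v_b\,ds ,
\]
and both assertions follow from Gronwall's lemma, starting at $y=-\infty$.

If instead $b$ is supported in $\{|\xi|^2\ge1+\theta^2/20\}$, multiplication by $\bar v_b$ gives $\|v_b\|^2+\|Dv_b\|^2\le C\e\|v_b\|_{L^\infty L^2}$. Since $\e\|v_b\|_{L^\infty L^2}^2\le2\|v_b\|\|Dv_b\|$, the norm $\|v_b\|_{L^\infty L^2}$ is bounded. Every $b$ as in (b) is the sum of such a symbol and of one as in (a).
\end{proof}

We now isolate the waves which graze the boundary from left to right. Let $b_0\in C_c^\infty(B(e_1,2\theta))$ be real, even in $\eta$, and equal to $1$ on $B(e_1,\theta)$. Put $w=b_0(D)v$ and $v_0=v-w-\bar w$. Lemma \ref{hyp}(b) applies to $v_0$ and to $(\nabla b_0)(D)v$. By \eqref{tay},
\[
\e^{-1}[b_0(D),p]=-\ii\nabla p\cdot(\nabla b_0)(D)+\mathcal R,\qquad|\mathcal Rf|\le C\varpi(y)\min(1,\e/|y|)\,k_\e*|f| .
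\]
Consequently $(|D|^2-p)w=\e G$, where $G=G_1+G_2$ and
\begin{equation}\label{G}
G_1=b_0(D)g_0-\ii\nabla p\cdot(\nabla b_0)(D)v+\mathcal Rv_0,\qquad G_2=\mathcal R(w+\bar w),\qquad\|G_1\|\le C .
\end{equation}

Quadratic quantities will be averaged over a few wavelengths. Let $\kappa$ be the probability density on $\R^2$ proportional to $\prod_j(1+\theta^2a_j^2)^{-2}$, and let $\av f(x)=\int f(x+\e a)\kappa(a)\,da$. A bold letter $\mathbf f(x)$ stands for the element $a\mapsto f(x+\e a)$ of $L^2(\kappa\,da)$. The norm and scalar product of this space are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. If $f$ has semiclassical spectrum in $B(e_1,2\theta)$, then
\begin{equation}\label{bern}
|(D-e_1)\mathbf f(x)|\le C_0\theta|\mathbf f(x)|\quad\text{for every }x.
\end{equation}
Indeed $(D-e_1)f=\int f(x+\e z)k(z)\,dz$ with $|k(z)|\le C_0\theta^3(1+\theta|z|)^{-10}$, while $\kappa(a-z)\le C_0(1+\theta|z|)^8\kappa(a)$. Define
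\[
\rho=|\bw|^2,\qquad J=\re\langle D\bw,\bw\rangle,\qquad\tau=J/\rho,\qquad\br=(\br_1,\br_2)=(D-\tau)\bw .
\]
Here $\rho>0$ everywhere, unless $w\equiv0$, a case we may disregard. We have
\begin{equation}\label{basic}
|\tau-e_1|\le C_0\theta,\qquad\re\langle\br_j,\bw\rangle=0,\qquad|\e\nabla\rho|\le2\rho^{1/2}|\br|\le C_0\theta\rho .
\end{equation}
Moreover $|w|+|Dw|+k_\e*|w|\le C\rho^{1/2}$, by the Cauchy--Schwarz inequality. Since $w$ is even, $J_2=\partial_y\rho=0$ on $y=0$. With $J^\perp=(-J_2,J_1)$, we introduce
\begin{gather*}
\cL=\av{|Dw|^2-p|w|^2},\qquad\sT_{jk}=\re\langle D_j\bw,D_k\bw\rangle-\tfrac12\cL\,\delta_{jk},\qquad\Psi(s,y)=\int_0^yJ_1(s,y')\,dy',\\
F(s)=\int_0^\infty J_1\,dy\asymp\int_0^\infty\rho\,dy,\qquad
H(s)=\int_0^\infty\Big(\Psi\,(\sT Z)_1+\frac{\e^2}4(Z\cdot J^\perp)\partial_s\rho\Big)dy,\\
\cE(s)=\int_0^\infty\rho|\br|^2dy,\qquad
\Theta(s)=\int_0^\infty\big(|(D-e_1)\bw|^2+\min(1,|x|)^{4/3}\rho\big)dy\le CF(s),\\
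\lambda(s)=\e^{2/3}\sup_y\rho(s,y),\qquad\Lambda(s)=\lambda(s)+\int\lambda(s+\e a_1)(1+|a|^2)\kappa(a)\,da .
\end{gather*}
Thus $F$ is the flux along the boundary, and $H$ is essentially the flux of $Y$-momentum weighted by the stream function $\Psi$.

\begin{lemma}[interaction inequality]\label{inter}
If $\theta$ is a sufficiently small absolute constant, then
\begin{gather}
\lambda^3\le CF\cE,\qquad|F'|\le C(\nu+\Lambda),\qquad|H|\le CF^2,\label{i1}\\
H'\ge\tfrac12\cE-C(F\Theta)^{1/2}(F+\Lambda)-CF\nu-C\e^{1/12}(F+\Lambda)^2,\label{i2}
\end{gather}
where $\nu\ge0$ is bounded in $L^1(\R)$. If $G_1\to0$ in $L^2(I\times\R)$ for an open interval $I$, then $\nu\to0$ in $L^1_{\rm loc}(I)$.
\end{lemma}

\begin{proof}
By \eqref{basic}, $\sup_y\rho^{3/2}\le C\int_0^\infty\rho^{1/2}|\partial_y\rho|\,dy\le C\e^{-1}(F\cE)^{1/2}$, which is the first bound. Also by \eqref{basic}, $\rho$ varies by a bounded factor over distances $\e$, so that $\e\rho\le CF$. Since $|\sT|\le C\rho$ and $0\le\Psi\le F$, we get $|H|\le CF^2$. Interpolating between $\Psi\le F$ and $\Psi\le Cy\e^{-2/3}\lambda$ gives
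\begin{equation}\label{psi}
\Psi\le C\e^{-1/6}y^{1/4}(F+\Lambda).
\end{equation}

\emph{Step 1: conservation laws.} Let $Q_j=\av{|G_j|(|w|+|Dw|)}$ for $j=1,2$, and $Q=Q_1+Q_2$. Then $Q_1$ is bounded in $L^1(\R^2)$, and the bound on $\mathcal R$ yields
\begin{equation}\label{Q2}
\int_0^\infty Q_2\,dy\le C\Lambda,\qquad\int_0^\infty y^{1/4}Q_2\,dy\le C\e^{1/4}\Lambda .
\end{equation}
The equation for $w$ gives $\operatorname{tr}\sT=\av{p|w|^2}$ and
\[
|\dv J|\le Q,\qquad\big|\cL-\tfrac12\e^2\Delta\rho\big|\le\e Q,\qquad\big|\dv\sT-\tfrac12\av{|w|^2\nabla p}\big|\le Q .
\]
In $U$ the field $Z$ is holomorphic, so the symmetric part of $\nabla Z$ is $\frac12(\dv Z)I$. Therefore
\[
\dv(\sT Z)=\frac12\int|w(x+\e a)|^2\dv_x\big(p(x+\e a)Z(x)\big)\kappa(a)\,da+O(Q)\quad\text{in }U.
\]
The divergence under the integral is bounded by $C(|x|+|\nabla p(x+\e a)-\nabla p(x)|+\e|a|\varpi^2)$. We conclude that, for $y>0$,
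\begin{equation}\label{TZ}
|\dv(\sT Z)|\le C\big(Q+\min(1,|x|)\rho+Q_3+Q_4\big).
\end{equation}
Here $Q_3$ is supported in $U$ and, by \eqref{tay}, satisfies the second estimate in \eqref{Q2}. The term $Q_4$ is the restriction of $\av{|w|^2|\nabla p|}+\rho|\nabla Z|$ to the complement of $U$. It tends to $0$ in $L^1$, because $|w|\le C/\e$, $w=O(\e^\infty)$ outside $\frac34U$, and $\int_{|a|>c/\e}\kappa=O(\e^3)$. The function $\nu=\int_0^\infty(Q_1+Q_4)\,dy$ has the stated properties, and $F'=\int_0^\infty\dv J\,dy$ completes the proof of \eqref{i1}.

\emph{Step 2: the identity.} We have $\nabla\Psi=J^\perp+e_1\int_0^y\dv J$. Since $\Psi=\partial_y\rho=0$ on $y=0$,
\begin{equation}\label{id}
H'=\int_0^\infty\mathcal I\,dy+\int_0^\infty(\sT Z)_1\Big(\int_0^y\dv J\Big)dy+\int_0^\infty\Psi\dv(\sT Z)\,dy,
\end{equation}
where $\mathcal I=\sT Z\cdot J^\perp+\frac14\e^2\dv((Z\cdot J^\perp)\nabla\rho)$. Moreover,
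\begin{equation}\label{T1}
(\sT Z)_1=\re\langle D_1\bw,Z\cdot D\bw\rangle-\tfrac12\cL Z_1,\qquad|Z\cdot D\bw|\le C|(D-e_1)\bw|+|Z_1||\bw| ,
\end{equation}
and $|Z_1|\le C\min(1,|x|)^{2/3}$. So the second term of \eqref{id} is bounded by $C(F\Theta)^{1/2}(\nu+\Lambda)$. By \eqref{psi}--\eqref{TZ}, the third is bounded by $CF\nu+CF(F\Theta)^{1/2}+C\e^{1/12}(F+\Lambda)\Lambda$.

\emph{Step 3: positivity.} As $\tau^\perp\cdot D\bw=\tau^\perp\cdot\br$ and $\re\langle\br_j,\bw\rangle=0$, we find
\[
\mathcal I=\rho\re\langle Z\cdot\br,\tau^\perp\cdot\br\rangle+\tfrac14\e^2\nabla\rho\cdot\nabla(Z\cdot J^\perp)+O(\e\rho Q).
\]
The first term is at least $\rho(|\br_2|^2-C_0\theta|\br|^2)$. Fix $x$ and freeze $\tau=\tau(x)$. Estimate \eqref{bern} applies to $(D_j-\tau_j)w$ and gives $|(D-\tau)\br_j|\le C_0\theta|\br_j|$. Differentiating $J_k-\tau_k\rho=\re\langle\br_k,\bw\rangle$, we obtain at $x$
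\[
|\e\partial_jJ_k-\tau_k\,\e\partial_j\rho|\le|(D_j-\tau_j)\br_k||\bw|+|\br_k||\br_j|\le C_0\theta\rho^{1/2}|\br| .
\]
Since $Z\cdot\tau^\perp>0$, the second term of $\mathcal I$ is at least $-C_0\theta\rho|\br|^2-C\e\varpi\rho^{3/2}|\br|$.

It remains to control $\br_1$. The equation for $w$ reads
\[
2\tau\cdot\br=(p(x)-|\tau|^2)\bw+(p(x+\e\,\cdot)-p(x))\bw+\e\mathbf G-\sum_j(D_j-\tau_j)\br_j .
\]
Take the real scalar product with $\tau\cdot\br$, which annihilates the first term on the right. Using \eqref{tay} and $|\tau-e_1|\le C_0\theta$, we get
\[
|\br_1|^2\le C_0\theta|\br|^2+C\e Q+C\e^{4/3}\varpi^2\Lambda .
\]
For small $\theta$ it follows that $\mathcal I\ge\frac12\rho|\br|^2-C\e\rho Q-C\e^{2/3}\varpi^2\Lambda^2$. Finally, $\varpi\in L^2$ and $\int_0^\infty\e\rho Q\,dy\le CF\nu+C\e^{1/3}\Lambda^2$. This proves \eqref{i2}.
\end{proof}

\begin{lemma}\label{trace}
Assume (P). Then $\|F\|_{L^\infty}+\|\cE\|_{L^1}+\|\Lambda\|_{L^3}\le C$. Every Neumann sequence satisfies $\|u\|_{L^2(\Gamma')}\le C\e^{-1/3}$ for compact $\Gamma'\subset\Gamma_i$.
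\end{lemma}

\begin{proof}
Let $\cE_*=1+\int_\R\cE$, which is finite for each $\e$. We have $\int F\le C$, and $\|\Lambda\|_{L^t}\le C\|\lambda\|_{L^t}$ for $t\ge1$. By \eqref{i1} and H\"older's inequality, $\|\Lambda\|_{L^{3/2}}\le C\cE_*^{1/3}$. Integrating $F'$ over intervals of length one, we get $F\le C\cE_*^{1/3}$. Hence
\[
\int(F+\Lambda)^2\le C\int F^2+C\Big(\int F^2\Big)^{1/3}\cE_*^{2/3}\le C\cE_*^{7/9}.
\]
Since $H$ is integrable, integration of \eqref{i2} over $\R$ gives $\cE_*\le C\cE_*^{7/9}$. The three bounds follow. The trace estimate results from $|w(s,0)|^2\le C\e^{-2/3}\lambda(s)$ and from Lemma \ref{hyp}(b) for $v_0$.
\end{proof}

The next lemma shows that a wave cannot be dragged along the interface.

\begin{lemma}\label{pinch}
Assume (P). If a Neumann sequence is unobserved and $\|g\|\to0$, then $\|u\|\to0$.
\end{lemma}

\begin{proof}
We may take $u$ real. Suppose that $|u|^2dx$ converges to a nonzero measure, with support $S\subset\overline\Omega_i\setminus\mathcal O_i$, and let $\varphi_*=\max_S\varphi$.

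Assume first that this maximum is not attained on $\Gamma$. Choose $t_0<\varphi_*$ so that $S_0=S\cap\{\varphi\ge t_0\}$ does not meet $\Gamma$. Apply Lemma \ref{rel} to $q=\phi\,\psi(\varphi)m$. Here $\phi\ge0$ equals $1$ near $S_0$ and vanishes near $\Gamma\cup K$, and $\psi\ge0$ is smooth, nondecreasing, and positive exactly on $(t_0,\infty)$. Since $B_{\psi(\varphi)m}(\xi)=\psi B_m(\xi)+2\psi'|m\cdot\xi|^2$, we get $\int\phi\,\psi(\varphi)|u|^2\to0$, a contradiction.

So the maximum is attained at a point of $\Gamma_i$, which we take as the origin of the coordinates above. In the variables $(X,Y)$, the Hessian of $\varphi$ at $0$ is positive definite, and $\varphi_Y(0)\ge0$ by (ii). The function $\varrho^{1/2}u$ solves $(|D|^2-p_0)(\varrho^{1/2}u)=o_{L^2}(\e)$, and its normal derivative is $O_{L^2}(\e^{-1/3})$ by Lemma \ref{trace}. By \eqref{lift}, a correction of size $o(\e)$ restores the Neumann condition near $0$. We use the corrected function in place of $u$. In \eqref{flat}, $g_0$ then tends to $0$, apart from the terms coming from the cut-off.

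Let $\mu$ be the measure of the even extension, before the cut-off. It is invariant under $\xi\mapsto-\xi$ and under $(y,\eta)\mapsto(-y,-\eta)$. In $y>0$ it is transported along rays, which are the geodesics of $p_0(dX^2+dY^2)$. Their Euclidean curvature in the variables $(X,Y)$ is $O(|X|+|Y|)$. We repeatedly use the following fact: a ray which reaches $\{\varphi>\varphi_*\}$ without touching $\Gamma$ does not meet $\supp\mu$.

\emph{Step 1: only the directions $\pm e_1$ occur at the origin.} Suppose that $(0,\xi^0)\in\supp\mu$ with $\eta^0\ne0$. By symmetry we may assume that $\eta^0>0$ and $\nabla\varphi(0)\cdot\xi^0\ge0$. By strict convexity, the rays starting in $y>0$ near $(0,\xi^0)$ move away from $\Gamma$ and enter $\{\varphi>\varphi_*\}$. So $\mu=0$ in $y>0$ near $(0,\xi^0)$.

Apply Lemma \ref{hyp}(a), with $\theta$ and $U$ small and with $b$ a cut-off near $\xi^0$. Then $\int_0^tE_b\,dy\to0$, and hence $\limsup\int_{-t}^tE_b\,dy\le Ct^{7/6}$. Thus $\mu(\mathcal N\cap\{|y|<t\})=o(t)$ for a neighbourhood $\mathcal N$ of $(0,\xi^0)$. In particular $\mu$ does not charge $\mathcal N\cap\{y=0\}$, so it charges compact subsets of $\{y<0\}$ arbitrarily close to $(0,\xi^0)$. The trajectories issued from such a set spend a time at least $ct$ in $\mathcal N\cap\{-t<y<0\}$. By invariance, this last set has measure at least $c't$, a contradiction.

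Lemma \ref{hyp} uses only \eqref{flat} and the bounds on $p$. After a translation and a dilation, it applies at every nearby boundary point, with arbitrarily small $\theta$. Therefore
\begin{equation}\label{nomass}
\mu(\{y=0,\ \eta\ne0\})=0 .
\end{equation}

\emph{Step 2: near the origin, $S$ lies in a cone $|Y|\le C|X|$.} If $\varphi_Y(0)>0$, this follows from $\varphi\le\varphi_*$ and $Y\ge\gamma(X)$. If $\varphi_Y(0)=0$, then $\varphi>\varphi_*$ on the positive $Y$-axis. By Step 1, the rays in $\supp\mu$ are almost horizontal near $0$. Such a ray through a point with $Y>|X|$ would reach this axis without touching $\Gamma$, which is impossible.

\emph{Step 3: the flux is bounded below.} Now fix $\theta$ as in Lemma \ref{inter}. Choose the cut-off defining $v$ so that, over its support, $\supp\mu$ lies in the cone and has directions in $B(\pm e_1,\theta/2)$. Then $v_0$ and $(\nabla b_0)(D)v$ tend to $0$ in $L^2$, and they are bounded in $L^\infty_yL^2_s$. By Step 2, $g_0\to0$ in a strip around $s=0$. Since $\varpi\in L^2$, \eqref{G} shows that $G_1\to0$ in a smaller strip. Hence $\nu\to0$ in $L^1$ near $s=0$.

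Let $I=[-r,r]$ be small, $F_I=\sup_IF$ and $l=\int_I\lambda$. From here on $C$ is independent of $r$, and $o(1)$ refers to fixed $r$. As $\lambda$ is bounded in $L^3$, we have $\int_I\Lambda\le Cl+o(1)$. By \eqref{i1} and \eqref{i2},
\[
l^3\le Cr^2F_I\int_I\cE\le Cr^2F_I^2(F_I+l)+o(1).
\]
So $l$, and hence the oscillation of $F$ on $I$, is at most $Cr^{2/3}F_I+o(1)$. Since $0\in S$, we have $\liminf F_I>0$. Consequently there are $r_1,c_1>0$ such that, for small $\e$,
\begin{equation}\label{low}
F\ge c_1\quad\text{on }[-r_1,r_1].
\end{equation}

If $\varphi_X(0)\ne0$ or $\nabla\varphi(0)=0$, then near $0$ the set $S$ lies on one side of $X=0$. By Step 2 it lies on one side of $s=0$, contrary to \eqref{low}. So $\varphi_X(0)=0<\varphi_Y(0)$, and near the origin
\begin{equation}\label{cusp}
-C|s|^{5/3}\le Y\le-cs^2,\qquad y\le C|s|^{5/3}\qquad\text{on }S .
\end{equation}

\emph{Step 4: convexity.} Consider a ray through a point of $S\cap\{|s|\le3r,\ y>0\}$. If its angle with the $X$-axis exceeded a large multiple of $r^{2/3}$, it would reach $Y>0$, within a distance $r$, without touching $\Gamma$. Together with \eqref{nomass}, this shows that $\min_\pm|\xi\mp e_1|\le Cr^{2/3}$, $\mu$-a.e.\ in the part of $\{|s|\le3r\}$ where the cut-off does not vanish. Let now $I=[-2r,2r]$. Since $F$ is bounded,
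\begin{equation}\label{angle}
\int_I\Theta\le Cr^{7/3}+o(1).
\end{equation}
We have $\|F+\Lambda\|_{L^2(I)}\le Cr^{1/6}$, so \eqref{i2} gives
\begin{equation}\label{mono}
H(s_2)-H(s_1)\ge-Cr^{4/3}-o(1)\quad\text{for }s_1<s_2\text{ in }I .
\end{equation}

Let $Y_r$ be the product of $Y=\operatorname{Im}\Phi$ with a cut-off in $y$ at a height of order $r^{5/3}$. By \eqref{cusp}, we can arrange that, for $s\in I$, $Y_r=Y$ near $S$ and $|Y_r|\le Cr^{5/3}$. Define the mean height $\cY(s)=\int_0^\infty Y_r\Psi J_1\,dy$. Then
\[
\cY'=\int_0^\infty\Psi J\cdot\nabla Y_r\,dy+\int_0^\infty Y_r\dv(\Psi J)\,dy .
\]
We compare $\cY'$ with $H$ in $L^1(I)$.
\begin{itemize}
\item Since $\int_0^\infty|\dv(\Psi J)|\,dy\le C(\nu+\Lambda)$ and $\int_I\Lambda\le Cr^{2/3}$, the last term has norm at most $Cr^{7/3}+o(1)$.
\item In the first term, $\nabla Y_r$ may be replaced by $|\Phi'|^2Z$ with an error $o(1)$, the part outside $U$ being negligible. By \eqref{T1},
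\[
(\sT Z)_1-|\Phi'|^2Z\cdot J=\re\big\langle(D_1-|\Phi'|^2)\bw,Z\cdot D\bw\big\rangle-\tfrac12\cL Z_1 ,
\]
and $|\cL|\le C|\bw||(D-e_1)\bw|+|p-1|\rho+o_{L^1}(1)$. So this difference contributes at most $C\int_I\Theta+o(1)$.
\item The second term in the definition of $H$ is bounded by $C\e^{1/2}F\cE^{1/2}$, and tends to $0$.
\end{itemize}
By \eqref{angle}, $\|\cY'-H\|_{L^1(I)}\le Cr^{7/3}+o(1)$. With \eqref{mono}, this yields
\[
\cY(s+r)+\cY(s-r)-2\cY(s)\ge-Cr^{7/3}-o(1),\qquad|s|\le r .
\]
Average over $|s|\le r^2$. The weight $\Psi J_1$ is nonnegative, concentrates on $S$, and satisfies $\int_0^\infty\Psi J_1\,dy=F^2/2$. By \eqref{low} and \eqref{cusp}, the average of the left side is at most $-c'r^2+Cr^{10/3}+o(1)$, with $c'>0$. This is a contradiction for small $r$.
\end{proof}

We can now return to the coupled problem. The passage from stationary estimates to observability follows the idea of \cite{BZ,M}, and the compactness--uniqueness argument is that of \cite{BLR}.

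\begin{lemma}[observability inequality]\label{obs}
Let $\omega_1,\omega_2$ be admissible, and let each component satisfy (P) or (S). There is $T_0$, independent of $h$, such that for $T>T_0$ and $h$ as in \eqref{h} all free waves satisfy
\begin{equation}\label{o}
E\le C(T,h)\int_0^T\!\!\int_\omega|z'|^2 .
\end{equation}
If both components satisfy (S), one can take $T_0=2\max_iR_i/\delta_i$.
\end{lemma}

\begin{proof}
\emph{Step 1.} There is $C_*$ such that every unobserved Neumann sequence satisfies
\begin{equation}\label{res}
\|u\|^2\le C_*^2\|g\|^2+o(1).
\end{equation}
Under (S) this follows from \eqref{mor}. Under (P), if no $C_*$ worked, a normalized diagonal sequence would contradict Lemma \ref{pinch}. The constant $C_*$ does not involve $h$.

Let now $(\e^2\cA-1)u=\e g$, with $\|u\|+\|g\|\le1$ and $u\to0$ in $L^2(\omega)$. The conormal derivatives $f_i=\mp h(u_1-u_2)$ are $O(\e^{-1/2})$ in $L^2(\Gamma)$. Let $\tilde w_i$ be their liftings \eqref{lift}. Then $u_i-\tilde w_i$ is an unobserved Neumann sequence with source $g_i+2\tilde w_i/\e$. Its trace is $o(\e^{-1/2})$. Away from $K_i$ this follows from Lemmas \ref{C2} and \ref{trace}, and near $K_i$ from the trace inequality. Hence $\|f_i\|=o(\e^{-1/2})$ and $\|\tilde w_i\|+\|D\tilde w_i\|=o(\e)$. So \eqref{res}, and \eqref{mor} in case (S), hold for $u_i,g_i$ themselves.

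Arguing by contradiction, we deduce that for each $\eta>0$ there is $C$ such that
\begin{equation}\label{stat}
k^2\|u\|^2\le\mathcal B(u,f)+\eta(k^2\|u\|^2+\|f\|^2)+Ck^2\|u\|^2_{L^2(\omega)}+C\|u\|^2
\end{equation}
whenever $(\cA-k^2)u=f$ and $|k|$ is large. Here $\mathcal B=C_*^2\|f\|^2$. If both components satisfy (S), we take instead $\mathcal B=\sum_i\delta_i^{-1}\re\int_{\Omega_i}f\,m_i\cdot\nabla\bar u$. After increasing $C$, \eqref{stat} holds for all real $k$, because $a(u,u)\le k^2\|u\|^2+\|f\|\|u\|$.

\emph{Step 2.} Let $\chi\in C_c^\infty(0,T)$ be real. Apply \eqref{stat} to the Fourier transform in time of $\chi z$, for which $f$ is the transform of $2\chi'z'+\chi''z$, and integrate in $k$. Write $\|z\|_T$ for the norm in $L^2(\Omega\times(0,T))$. For $\psi\in C_c^\infty(0,T)$, multiplication of the equation by $\psi\bar z$ gives $\int\psi\|z'\|^2=E\int\psi+O(E^{1/2}\|z\|_T)$. We obtain
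\[
E\Big(\int\chi^2-b_\chi-C_\chi\eta\Big)\le C\int_0^T\!\!\int_\omega|z'|^2+CE^{1/2}\|z\|_T .
\]
For the first choice of $\mathcal B$, $b_\chi=4C_*^2\int\chi'^2$, and we put $T_0=2\pi C_*$. For the second, $b_\chi=\max_i(R_i/\delta_i)\int|(\chi^2)'|$, and we put $T_0=2\max_iR_i/\delta_i$. If $T>T_0$, the bracket is positive for small $\eta$ and for $\chi$ close to $\sin(\pi t/T)$ or to the indicator of $(0,T)$, respectively. Thus \eqref{o} holds with the additional compact term $C\|z\|_T^2$.

\emph{Step 3.} To remove this term, it suffices to show that the space $\mathcal N$ of free waves with $z'=0$ in $\omega\times(0,T)$ is trivial. By Step 2 it has finite dimension. Step 2 with a slightly smaller $T$, applied to difference quotients in time, shows that $\partial_t\mathcal N\subset\mathcal N$. If $\mathcal N\ne\{0\}$, it therefore contains a wave $e^{\ii kt}\phi$, where $\phi$ is an eigenfunction of $\cA$, $k\ne0$, and $\phi=0$ in $\omega$. Second order elliptic equations with Lipschitz principal part have the unique continuation property \cite[Theorem 17.2.6]{H}. Hence $\phi=0$ in each $\Omega_i$, a contradiction.
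\end{proof}

\section{HUM and the exact controllability results}\label{s4}

\begin{theorem}\label{main}
Let $n=2$, let $\omega_1,\omega_2$ be admissible, and let each component satisfy (P) or (S). There is $T_0>0$ such that the following holds for every $T>T_0$ and every $h$ satisfying \eqref{h}.
\begin{itemize}
\item[(a)] All data in $H_\Gamma\times L^2(\Omega)$ can be driven to rest at time $T$ by a control in $L^2(\omega\times(0,T))$.
\item[(b)] All data in $L^2(\Omega)\times(H_\Gamma)'$ can be driven to rest at time $T$ by a control in $W'$.
\end{itemize}
In particular, this is true for every star-shaped inclusion of class $C^{1,2/3}$, with the domains, coefficients and control regions of Remark \ref{ex}.
\end{theorem}

\begin{theorem}\label{smooth}
Let $n\ge2$, let $\omega_1,\omega_2$ be admissible, and let both components satisfy (S). Then (a) and (b) hold for every $h$ satisfying \eqref{h} and every $T>2\max_iR_i/\delta_i$.
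\end{theorem}

\begin{proof}[Proof of both theorems]
We work with real functions. Choose an interval $I\Subset(0,T)$ longer than the time $T_0$ of Lemma \ref{obs}. By that lemma and the Lax--Milgram theorem, for $(U^0,U^1)\in H_\Gamma\times L^2(\Omega)$ there is a free wave $\hat z$ such that
\[
\int_I\int_\omega\hat z'z'=-(U^1,z'(0))-a(U^0,z(0))\quad\text{for all free waves }z.
\]
Take $\zeta=\hat z'\chi_I$. The solution of \eqref{pb} satisfies $\frac d{dt}[(u',z')+a(u,z)]=\int_\omega\zeta z'$. So the bracket vanishes at time $T$ for every $z$, and this proves (a).

For (b), let $\tilde u$ be the controlled solution just constructed for the data $(-\cA^{-1}U^1,U^0)$, and let $\tilde\zeta$ be its control. Then $u=\tilde u'$ has data $(U^0,U^1)$, vanishes near $T$, and corresponds to the control $\tilde\zeta'\chi_\omega\in W'$.
\end{proof}

By linearity and reversibility, any final state in the same space can be reached.

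\begin{remark}\rm
Let $R=\sup_\Omega|x-x^0|$, let $M$ bound the first derivatives of the entries of $A$, and let $m_i=x-x^0$. One can take $\delta_i=1-n^{3/2}RM/(2\alpha)$ when this is positive, and $R_i\le R/\sqrt\alpha$. For $n\le4$ we have $\delta_i\ge1-nRM/\alpha$. In these dimensions the assumption $nRM<\alpha$ of \cite{MNP} implies (i), and the time of Theorem \ref{smooth} is at most half the time stated there, whatever $h$ is. If $\Gamma\subset K_1\cap K_2$, that is, if the controls act on both sides of the interface, Theorem \ref{smooth} applies to every Lipschitz inclusion, star-shaped or not.
\end{remark}

\section{Optimality of the exponent $2/3$}\label{s5}

Periodic Neumann boundaries are known to guide waves \cite{LM}, and the modulation of the corresponding standing waves is described in \cite{ACGS}. We use this mechanism on a concave part of the interface.

\begin{proposition}\label{counter}
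For every $n\ge2$ there is a strictly star-shaped inclusion $\Omega_2$, of class $C^{1,\gamma}$ for all $\gamma<2/3$, with the following property. Let $\Omega\Supset\Omega_2$ be a ball, let $A=I$, let $h$ satisfy \eqref{h}, and suppose that $\overline\omega_1\cap\Gamma=\emptyset$. Then (a) and (b) fail for every $T$, even if $\omega_2=\Omega_2$.
\end{proposition}

\begin{proof}
\emph{Step 1: a spectral gap.} For large $j$ put $\delta=j^{-2/3}\log j$. On the unit disc $\mathbb D$, with $\mathsf z=re^{\ii\vartheta}$, consider the conformal map $\Phi_j(\mathsf z)=\mathsf z+\delta\,\mathsf z^{2j+1}/(2j+1)$ and the weight
\[
p=|\Phi_j'|^2=1+2\delta r^{2j}\cos2j\vartheta+\delta^2r^{4j}.
\]
Let $\mathcal H_c$ and $\mathcal H_s$ be the subspaces of $H^1(\mathbb D)$ involving only the modes $\cos lj\vartheta$, respectively $\sin lj\vartheta$, with $l$ odd. Multiplication by $p$ preserves both. Let $\lambda_c,\lambda_s$ be the minima of $\|\nabla\phi\|^2/\int p\phi^2$ on them.

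For the weight $1$, both minima equal $\lambda_0$, the square of the first positive zero of the derivative $J_j'$ of the Bessel function. The normalized minimizers are $\phi_c=f(r)\cos j\vartheta$ and $\phi_s=f(r)\sin j\vartheta$. The first two zeros of $J_j'$ are $j+c_lj^{1/3}+o(j^{1/3})$, with $0<c_1<c_2$, and $\int_0^1J_j(kr)^2r\,dr=\frac12(1-j^2/k^2)J_j(k)^2$ when $J_j'(k)=0$; see \cite[\S\S10.21, 10.22]{DLMF}. Hence $f(1)^2\asymp j^{2/3}$. Since $\|\partial_r\phi_c\|^2\le\lambda_0-j^2\le Cj^{4/3}$, we have $f^2\asymp j^{2/3}$ for $1-r\le1/j$. Thus
\[
b:=\int r^{2j}\phi_c^2=\int r^{2j}\phi_s^2\ge cj^{-1/3},\qquad\int(p-1)\phi_c^2\ge\delta b,\qquad\int(p-1)\phi_s^2\le-(\delta-\delta^2)b .
\]
In particular $\lambda_c\le\lambda_0/(1+\delta b)$.

Write $\phi\in\mathcal H_s$ as $t\phi_s+\phi_\perp$, with $\phi_\perp\perp\phi_s$, and put $\mathcal Q=\|\nabla\phi\|^2-\lambda_0\|\phi\|^2$. The gap between the two zeros gives $j^{4/3}\|\phi_\perp\|^2+\|\partial_r\phi_\perp\|^2\le C\mathcal Q$. The trace inequality on circles then gives $\int r^{2j}\phi_\perp^2\le Cj^{-5/3}\mathcal Q$. Absorbing the cross term into $-t^2(\delta-\delta^2)b$, we find
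\[
\lambda_0\int(p-1)\phi^2\le Cj^2\delta\int r^{2j}\phi_\perp^2\le C\delta j^{1/3}\mathcal Q\le\mathcal Q .
\]
So $\lambda_s\ge\lambda_0$, and $1-\lambda_c/\lambda_s\ge cj^{-1}\log j$. Put $k^2=\lambda_c$, and note that $k/j\to1$.

\emph{Step 2: localization.} Let $t=-\log r$. In this step we use the flat norms of the half-cylinder $\{t>0\}$, and $P=-\partial_t^2-\partial_\vartheta^2-k^2e^{-2t}p$. Let $U_0\in\mathcal H_c$ be a minimizer with $\|\nabla U_0\|=1$. It solves $PU_0=0$ with the Neumann condition. From
\[
\|\partial_tU_0\|^2+j^2\|U_0\|^2\le1=k^2\int e^{-2t}pU_0^2
\]
we see that $\|\partial_tU_0\|\to0$, that $j\|U_0\|\to1$, and that $j^2U_0^2$ concentrates on $t=0$. On $\mathcal H_s$ we have $(P\phi,\phi)\ge cj^{-1}\log j\,\|\nabla\phi\|^2$ and $j\|\phi\|\le\|\nabla\phi\|$. So the Neumann problem $PU_1=2\partial_\vartheta U_0$ has a solution $U_1\in\mathcal H_s$ with $\|\nabla U_1\|\le C/\log j$. For a fixed cut-off $\chi(\vartheta)\not\equiv0$,
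\[
P(\chi U_0+\chi'U_1)=-\chi''U_0-2\chi''\partial_\vartheta U_1-\chi'''U_1\to0\quad\text{in }L^2 .
\]
Also $j\|\chi U_0\|\ge c$, since $U_0^2$ has period $\pi/j$. Multiply by a cut-off in $t$ equal to $1$ near $0$, and by a cut-off in $x''\in\R^{n-2}$. Then transplant by $\Phi_j$ and normalize. Given any small ball centred on $\partial\mathbb D\times\R^{n-2}$, we obtain functions $u$ on $\Phi_j(\mathbb D)\times\R^{n-2}$, supported in that ball and satisfying the Neumann condition, such that as $j\to\infty$
\begin{equation}\label{qm}
k\|u\|=1,\qquad\|(\Delta+k^2)u\|+k^{1/2}\|u\|_{L^2(\text{boundary})}\to0 .
\end{equation}
For the last term we used $\|u\|^2_{L^2(t=0)}\le2\|u\|\|\partial_tu\|$.

\emph{Step 3: the inclusion.} Take a smooth set, strictly star-shaped with respect to $2e_1$, which coincides near $e_1$ with the exterior of $\mathbb D\times\R^{n-2}$. Take small disjoint balls $B_l$, centred on this part of its boundary and converging to $e_1$, and functions $\psi_l\in C_c^\infty(B_l)$ equal to $1$ on $\frac12B_l$. Let $\Omega_2$ be the image of the set under
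\[
x\mapsto x+\sum_l\psi_l(x)\Big(\frac{j_l^{-2/3}\log j_l}{2j_l+1}\,e^{\ii(2j_l+1)\vartheta},\,0\Big).
\]
The $l$-th term has $C^{1,\gamma}$ norm at most $C_lj_l^{\gamma-2/3}\log j_l$. If $j_l$ grows fast enough, the series converges in $C^{1,\gamma}$ for every $\gamma<2/3$ and is small in $C^1$, so $\Omega_2$ is strictly star-shaped. In $\frac14B_l$ the set $\Omega_1$ coincides with $\Phi_{j_l}(\mathbb D)\times\R^{n-2}$. Taking $j_l$ larger if necessary, we get functions $u^l$ supported in $\frac14B_l$ which satisfy \eqref{qm} as $l\to\infty$. We set $u^l=0$ in $\Omega_2$.

Define $w^l\in H_\Gamma$ by $a(w^l,\phi)+k^2(w^l,\phi)=\int_\Gamma hu^l_1(\phi_1-\phi_2)$ for all real $\phi\in H_\Gamma$. The trace inequality and \eqref{qm} give $\|w^l\|_{H_\Gamma}+k\|w^l\|=o(1/k)$. Hence $(\cA-k^2)(u^l-w^l)\to0$ in $L^2$. By Duhamel's formula, the free wave $z^l$ with data $(u^l-w^l,0)$ satisfies $z^l-u^l\cos kt\to0$ in $W$. Its energy tends to $\frac12$, while $u^l=0$ in $\omega$ for large $l$.

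Choose positive numbers $\epsilon_l\to0$ bounding $\|z^l-u^l\cos kt\|_W$. If (b) held, \eqref{null} would show that the data of $z^l/\epsilon_l$ are weakly bounded, hence bounded, in $H_\Gamma\times L^2(\Omega)$. This is false. The same argument, with the identity used in the proof of (a), excludes (a).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACGS} T. Antonakakis, R. V. Craster, S. Guenneau, E. A. Skelton, An asymptotic theory for waves guided by diffraction gratings or along microstructured surfaces, arXiv:1307.5570.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992).
\bibitem{BS} S. Ben Said, On the wave of Klein--Gordon type: propagation equation at a boundary and interior observability, arXiv:2607.24839.
\bibitem{BDL} N. Burq, B. Dehman, J. Le Rousseau, Measure and continuous vector field at a boundary I: propagation equations and wave observability, preprint (2024).
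\bibitem{BG} N. Burq, P. G\'erard, Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes, C. R. Acad. Sci. Paris 325 (1997).
\bibitem{BL} N. Burq, G. Lebeau, Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e, Ann. Sci. \'Ec. Norm. Sup\'er. 34 (2001).
\bibitem{BZ} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004).
\bibitem{CM} S. N. Chandler-Wilde, P. Monk, Wave-number-explicit bounds in time-harmonic scattering, SIAM J. Math. Anal. 39 (2008).
\bibitem{CT} H. Christianson, J. A. Toth, Non-concentration and restriction bounds for Neumann eigenfunctions of piecewise $C^\infty$ bounded planar domains, arXiv:2012.15237.
\bibitem{CGT} J. Colliander, M. Grillakis, N. Tzirakis, Tensor products and correlation estimates with applications to nonlinear Schr\"odinger equations, Comm. Pure Appl. Math. 62 (2009).
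\bibitem{EIMO} S. Ervedoza, A. Imba, A. Mercado, A. Osses, Observability of wave and plate equations with rough coefficients and interfaces: a multiplier approach, arXiv:2608.00912.
\bibitem{FMP} L. Faella, S. Monsurr\`o, C. Perugia, Exact controllability for evolutionary imperfect transmission problems, J. Math. Pures Appl. 122 (2019).
\bibitem{G} L. Gagnon, Sufficient conditions for the controllability of wave equations with a transmission condition at the interface, arXiv:1711.00448.
\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators III, Springer, 1985.
\bibitem{LM} C. M. Linton, M. McIver, The existence of Rayleigh--Bloch surface waves, J. Fluid Mech. 470 (2002).
\bibitem{L} J.-L. Lions, Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es, Tome 1, Masson, 1988.
\bibitem{M} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, J. Funct. Anal. 218 (2005).
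\bibitem{MNP} S. Monsurr\`o, A. K. Nandakumaran, C. Perugia, Exact internal controllability for a problem with imperfect interface, Appl. Math. Optim. 85 (2022), 40. Our comments and numbering refer to arXiv:2103.16258.
\bibitem{MNP2} S. Monsurr\`o, A. K. Nandakumaran, C. Perugia, A note on the exact boundary controllability for an imperfect transmission problem, Ric. Mat. (2021).
\bibitem{DLMF} NIST Digital Library of Mathematical Functions, Chapter 10.
\bibitem{PV} F. Planchon, L. Vega, Bilinear virial identities and applications, Ann. Sci. \'Ec. Norm. Sup\'er. 42 (2009).
\bibitem{P} Ch. Pommerenke, Boundary Behaviour of Conformal Maps, Springer, 1992.
\bibitem{T} D. Tataru, On the regularity of boundary traces for the wave equation, Ann. Scuola Norm. Sup. Pisa 26 (1998).
\bibitem{Y} P.-F. Yao, On the observability inequalities for exact controllability of wave equations with variable coefficients, SIAM J. Control Optim. 37 (1999).
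\bibitem{Z} M. Zworski, Semiclassical Analysis, American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
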